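# Approximate Nash equilibria of many-player games in deterministic polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many algorithms for learning in games estimate a payoff table and then solve it. For a table of size $N$ with many players and two actions each, the best published bound for finding an $\varepsilon$-Nash equilibrium is $N^{O(\log\log\log N)}$. We give a deterministic algorithm with running time $N^{O(\log(1/\varepsilon))}$. With $m$ actions per player, the exponent remains independent of the number of players and is polylogarithmic in $m$. This is a deterministic polynomial-time approximation scheme for every fixed number of actions.

## 1 Introduction

In multi-agent learning, an interaction between $n$ players with $m$ actions each is described by payoff functions $u_i:[m]^n\to[0,1]$. Together they form a table with $N=nm^n$ entries. A standard goal is an $\varepsilon$-Nash equilibrium: a profile of mixed strategies in which no player can gain more than $\varepsilon$ by deviating. The table can be estimated from $\mathrm{poly}(N,1/\varepsilon)$ samples. We study whether it can then be solved in polynomial time.

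Our setting has many players and few actions. For instance, suppose that each of $n$ drivers chooses one of two routes, and that all of them see the same traffic records. Each driver estimates the game and computes an equilibrium alone. They must all select the same equilibrium, and a deterministic solver guarantees this without shared random bits.

A first method is exhaustive search over a grid of mixed strategies. Babichenko, Barman and Peretz [3] showed that, for fixed $m$ and $\varepsilon$, probabilities with denominator $O(\log n)$ suffice. The search takes time $(\log n)^{O(n)}=N^{O(\log\log\log N)}$. A denominator independent of $n$ would give polynomial time, and its existence was asked in [2, 3, 4].

A second method is to weaken the goal. Arieli and Babichenko [2] obtain polynomial time when a small constant fraction of the players may have arbitrary regret. They leave the standard notion open.

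We obtain deterministic polynomial time for the standard notion. The running time (Theorem 3) is
$$(m/\varepsilon)^{O(n\min\{m,\ \varepsilon^{-2}\log^3m\})}.$$
The algorithm refines a grid and keeps only the points that nearly solve the equilibrium equations. Too many points may survive if the Jacobian of these equations has many small singular values. We therefore add small oscillating perturbations, each computed from the current list of points. Each one reduces our bound on the number of small singular values by a constant factor. The costs of all the refinements then form a convergent series in the exponent.

Section 2 states the problem, and Section 3 collects the tools. Section 4 discusses earlier work. Section 5 describes the search without perturbations. Section 6 constructs the perturbations, proves the main result and applies it to learning Markov games. Section 7 lists the questions that remain. The table below gives the recurring notation.

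| Notation | Meaning |
|---|---|
| $n,\ m,\ N$ | numbers of players, actions and table entries |
| $D,\ L,\ \alpha$ | dimension, sparsity and margin of a box problem |
| $S,\ \Omega_S$ | set of free coordinates and the corresponding face |
| $F_S,\ J_SF$ | a map and its Jacobian, restricted to $S$ |
| $\lVert\cdot\rVert$ | Euclidean or Frobenius norm divided by $\sqrt L$ |
| $\kappa(A,s)$ | number of singular values of $A$ that are at most $s$ |
| $V_h(Z)$ | normalized volume of the $h$-neighbourhood of $Z$ |
| $\mathcal L(F,g)$ | list of near-zeros of $F$ on the grid of spacing $g$ |

## 2 Problem statement

We define the problem for games, and then an auxiliary problem to which it will be reduced.

### 2.1 The game

The input consists of $m\ge2$, rational payoffs $u_i:[m]^n\to[0,1]$, and $\varepsilon\in(0,1/2]$. For a profile $p=(p_1,\dots,p_n)$ of mixed strategies, let $u_{ib}(p)$ be the expected payoff of player $i$ for action $b$ against the other players' strategies. The profile is an *$\varepsilon$-Nash equilibrium* if, for every $i$,
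$$\max_b u_{ib}(p)-\sum_b p_i(b)u_{ib}(p)\le\varepsilon .$$
All running times omit a factor polynomial in the bit length of the input numbers.

### 2.2 The box problem

A function is *multilinear* if it is affine in each variable separately. Let $G:[0,1]^D\to[-1,1]^D$ have multilinear coordinates, and let $\Omega=[\alpha,1-\alpha]^D$.

**Definition 1.** A point $x\in\Omega$ is a *solution* if, for every $i$,
$$x_i>\alpha\ \Rightarrow\ G_i(x)\ge-\alpha,\qquad x_i<1-\alpha\ \Rightarrow\ G_i(x)\le\alpha .$$

### 2.3 Sparsity assumption

We require the following of a box problem.

- The margin $\alpha$ is a power of two and is at most a sufficiently small absolute constant $\alpha_0$.
- An integer $L$ with $\alpha D\le L\le D$ is given. Every solution has at most $L$ coordinates larger than $\alpha$, and none equal to $1-\alpha$.
- $G$ has rational coefficients and can be evaluated exactly. By multilinearity, so can its partial derivatives.

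Constants in $O(\cdot)$ are absolute unless we say that some parameters are fixed.

The letter $S$ always denotes a subset of $[D]$ of size at most $L$. There are at most $(e/\alpha)^L$ such sets. We write $\Omega_S=\{x\in\Omega: x_i=\alpha\text{ for }i\notin S\}$ and identify this face with a subset of $\mathbb R^S$. For a map $F$, let $F_S=(F_i)_{i\in S}$ and $J_SF=(\partial_jF_i)_{i,j\in S}$.

The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|=|\cdot|/\sqrt L$. The operator norm is $|\cdot|_{\rm op}$.

## 3 Preliminaries

### 3.1 Averaging over a product of samples

The following is a case of Finner's generalized Hölder inequality [7]. We use the form given by Wang, Ramon and Guo [20, Theorem 5].

**Theorem 1.** *In a $d$-partite hypergraph, give each vertex of part $j$ an independent sample from $\mu_j$, and let $z_e$ be the tuple of samples on the hyperedge $e$. Let $w_e\ge0$ be weights whose sum at each vertex is at most $1$. Then, for bounded $f$ and $\mu=\mu_1\otimes\dots\otimes\mu_d$,*
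$$\mathbf E\exp\Big(\sum_e w_ef(z_e)\Big)\le\big(\mathbf E_\mu e^f\big)^{\sum_ew_e}.$$

Take $k$ vertices in each part, all $k^d$ hyperedges, and $w_e=k^{1-d}$. Let $\hat f$ be the average of $f$ over the hyperedges. If $f$ takes values in an interval of length $R$, Hoeffding's lemma gives
$$\mathbf E\,e^{\lambda(\hat f-\mathbf E_\mu f)}\le e^{\lambda^2R^2/(8k)}\qquad(\lambda\in\mathbb R).\tag{1}$$
Each tail at distance $z$ is therefore at most $e^{-2kz^2/R^2}$, whatever the value of $d$.

### 3.2 Small singular values

For a square matrix $A$, let $\kappa(A,s)$ count the singular values that are at most $s$. The min-max principle gives
$$|\kappa(A+E,s)-\kappa(A,s)|\le\operatorname{rank}E,\qquad \kappa(A+E,s/2)\le\kappa(A,s)\ \text{ if }|E|_{\rm op}\le s/2.\tag{2}$$
At most $4|E|^2/s^2$ singular values of $E$ exceed $s/2$. Splitting them off and applying (2), we get
$$\kappa(A+E,s/2)\le\kappa(A,s)+4L\|E\|^2/s^2.\tag{3}$$

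### 3.3 Volumes of neighbourhoods

Let $Q=[-\frac12,\frac12]^S$. For compact $Z\subset\mathbb R^S$, define
$$V_h(Z)=h^{-|S|}\operatorname{vol}(Z+hQ).$$
When $S$ is empty, a point has volume one. We use $V_h$ in place of a covering number because it can be carried from one scale to the next without losing a constant factor per coordinate.

**Lemma 1.**

*(a) $Z$ contains at most $V_g(Z)$ points of $g\mathbb Z^S$.*

*(b) A ball of $\|\cdot\|$-radius $\lambda g$ has $V_g\le\exp(3\sqrt\lambda\,L)$.*

*(c) Let $Z_y\subset Z$ be sets such that $\{(x,y):x\in Z_y\}$ is compact. Suppose that $\Pr(x\in Z_{x+\zeta})\ge1/2$ for each $x\in Z$, where $\zeta$ is uniform on $hQ$. Then $V_g(Z)\le2V_h(Z)\sup_yV_g(Z_y)$ for every $g>0$.*

*Proof.* (a) The cubes of side $g$ centred at the grid points have disjoint interiors.

(b) Take $g=1$ and centre the ball at $0$. Each point $w$ of the ball plus $Q$ satisfies $\sum_j\operatorname{dist}(w_j,[-\frac12,\frac12])\le\lambda L$. For any $\theta>0$, the volume of such points is at most $e^{\theta\lambda L}(1+2/\theta)^L$. Choose $\theta=\lambda^{-1/2}$.

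(c) Consider the pairs $(y,w)$ with $y\in Z+hQ$ and $w\in Z_y+gQ$. Their volume is at most $\operatorname{vol}(Z+hQ)\sup_y\operatorname{vol}(Z_y+gQ)$. For each $w\in Z+gQ$, the admissible $y$ have volume at least $h^{|S|}/2$. Fubini's theorem gives the claim. ∎

## 4 Related work

### 4.1 Equilibria on a grid

Lipton, Markakis and Mehta [13] obtained approximate equilibria by sampling from an exact one. Babichenko, Barman and Peretz [3] reduced the number of samples to $k=O(\varepsilon^{-2}\log(nm/\varepsilon))$, using a concentration inequality close to (1). Their search examines at most $\min\{m^{nk},k^{nm}\}$ profiles. For fixed $\varepsilon$, this takes time $N^{O(\log m+\log n)}$ in general and $N^{O(\log\log\log N)}$ for fixed $m$. We know of no better published bound for many players and few actions.

Arieli and Babichenko [2] showed that rounding an exact equilibrium to a nearby grid point can require a denominator of order $\sqrt{\log n}$. Our algorithm also reaches a grid this fine, but it visits only a small part of it.

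### 4.2 Lower bounds

For two actions and a small constant $\varepsilon$, finding an equilibrium needs $2^{\Omega(n)}$ payoff queries [17] and $2^{\Omega(n)}$ bits of communication [5]. Our bound is therefore optimal in $n$ up to the constant in the exponent.

With few players and many actions, polynomial time is excluded under hardness assumptions for PPAD [17]; see [6, 10] for recent work. We therefore do not aim at an exponent independent of $m$.

### 4.3 Learning in games

Regret testing [8, 9] reaches approximate equilibria by searching over mixed strategies. Model-based methods for Markov games [12, 14] call a Nash solver at each state. Our algorithm can serve as this solver (Corollary 1).

### 4.4 Perturbations

Several ingredients of the proof are classical.

- Removing degeneracy by a small perturbation is the subject of quantitative Sard theory [21] and of the smoothed analysis of matrices [18].
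- Fast oscillations that change a derivative while barely changing the map go back to Nash's work on $C^1$ embeddings [15].
- Exponentially distributed bonuses, which make near-ties rare, are familiar from online learning [11].
- We derandomize with conditional expectations [16] and four-wise independence [1].
- The quantity $V_h$ is the Shtarkov integral [19] of a uniform location family.

Our contribution is to choose the perturbations deterministically, scale by scale, so that the number of candidate solutions stays singly exponential.

## 5 Searching a grid from coarse to fine

An *$h$-noise on $S$* is a random vector $\zeta$ that vanishes outside $S$ and has independent mean-zero coordinates with $|\zeta_j|\le h$.

Let $g\le\alpha/2$ be a power of two. The *$g$-rounding* of $x\in\Omega_S$ moves each coordinate, independently and without bias, to an adjacent multiple of $g$. It stays in $\Omega_S$ and differs from $x$ by a $g$-noise on $S$.

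The first lemma tells us how fine the last grid has to be.

**Lemma 2.** *Let $x\in\Omega_S$, let $\zeta$ be an $h$-noise on $S$, and suppose that $48h^2\ln(4D)\le\alpha^4$. With probability at least $1/2$, we have $|G_i(x+\zeta)-G_i(x)|\le\alpha/2$ for all $i\in[D]$.*

*Proof.* Put $k=\lfloor\alpha^2/(3h^2)\rfloor\ge\alpha^2/(6h^2)$. Let $X_1,\dots,X_D$ be independent, each equal to $\alpha$ times the mean of $k$ fair signs. By Hölder's inequality,
$$\mu:=\mathbf E|X_j|\ge(\mathbf EX_j^2)^{3/2}(\mathbf EX_j^4)^{-1/2}\ge\alpha/\sqrt{3k}\ge h.$$
Hence, for every convex $\chi$,
$$\mathbf E\chi(\zeta_j)\le\tfrac12\big(\chi(\mu)+\chi(-\mu)\big)\le\mathbf E\chi(X_j).$$
The function $e^{\lambda G_i}$ is convex in each variable. Replacing the coordinates one at a time gives $\mathbf Ee^{\lambda G_i(x+\zeta)}\le\mathbf Ee^{\lambda G_i(x+X)}$.

By multilinearity, $G_i(x+X)$ is the average of $G_i(x+\alpha\omega)$ over the $k^D$ vectors $\omega$ that take one of the $k$ signs from each coordinate. Its mean is $G_i(x)$. So (1) applies with $R=2$, and
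$$\Pr\big(|G_i(x+\zeta)-G_i(x)|>\alpha/2\big)\le2e^{-k\alpha^2/8}\le1/(2D).$$
A union bound finishes the proof. ∎

On coarser grids we control only averages over the coordinates.

**Definition 2.** A $C^1$ map $F:\mathbb R^D\to\mathbb R^D$ is *$(c,K)$-regular* if the following holds. For every $S$, every $x\in\Omega_S$, every $h\le\alpha/2$ and every $h$-noise $\zeta$ on $S$, the point $y=x+\zeta$ satisfies
$$\begin{aligned}
\mathbf E\|F_S(y)-F_S(x)\|&\le ch,\\
\mathbf E\|J_SF(y)-J_SF(x)\|&\le Kh,\\
\mathbf E\|F_S(x)-F_S(y)-J_SF(y)(x-y)\|&\le Kh^2.
\end{aligned}$$

When two maps are added, their constants add.

**Lemma 3.** *$G$ is $(1/\alpha,\,2/\alpha^2)$-regular.*

*Proof.* Write $G_i(x+\zeta)=\sum_{I\subset S}c_I\prod_{j\in I}(\zeta_j/\alpha)$. Parseval's identity on $x+\{\pm\alpha\}^S$ gives $\sum_I c_I^2\le1$. Distinct monomials are orthogonal under any $h$-noise. Put $\theta=h/\alpha\le1/2$.

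The $i$-th rows of the three expressions in Definition 2 have expected squared Euclidean norm at most
$$\sum_{|I|\ge1}c_I^2\theta^{2|I|}\le\theta^2,\qquad
\alpha^{-2}\sum_{|I|\ge2}|I|c_I^2\theta^{2|I|-2}\le\frac{2\theta^2}{\alpha^2},\qquad
\sum_{|I|\ge2}(|I|-1)^2c_I^2\theta^{2|I|}\le\theta^4,$$
respectively. Sum over $i\in S$, divide by $L$, and use Jensen's inequality. ∎

For a power of two $g\le\alpha/2$, define the list
$$\mathcal L(F,g)=\{(S,v):\ v\in\Omega_S\cap g\mathbb Z^D,\ \|F_S(v)\|\le10g/\alpha\}.$$

**Lemma 4.** *If $F$ is $(2/\alpha,K)$-regular and $g\le\alpha/4$, then $\mathcal L(F,g)$ can be computed by testing at most $3^L$ points for each element of $\mathcal L(F,2g)$.*

*Proof.* Let $(S,v)\in\mathcal L(F,g)$. Its $2g$-rounding $v'$ differs from $v$ by a $g$-noise, so $\mathbf E\|F_S(v')\|\le12g/\alpha$. Some outcome therefore has $(S,v')\in\mathcal L(F,2g)$, and $v-v'\in\{-g,0,g\}^S$. ∎

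The first list $\mathcal L(F,\alpha/2)$ is found with $\alpha^{-O(L)}$ tests. The later lists of $G$, however, can grow by a factor of about $2^L$ at each halving. At the spacing required by Lemma 2, this gives only the bound $(\alpha^{-1}\log 4D)^{O(L)}$, which is no better than exhaustive search.

## 6 A perturbation method

In this section we remove the factor $\log 4D$ from the base.

**Theorem 2.** *Under the assumptions of Section 2.3, a solution can be found deterministically with $\alpha^{-O(L)}$ evaluations of $G$ and $\alpha^{-O(L)}$ further operations. All numbers involved are rational, with bit length polynomial in $D$, $\log(1/\alpha)$ and the bit length of the values of $G$.*

The proof is in Section 6.4. We first give the lemmas it needs.

### 6.1 Oscillating perturbations

Let $\varphi$ be the $4$-periodic function with $\varphi(0)=0$ and $\varphi'(z)=1-|z|$ on $[-2,2]$. It is piecewise quadratic, and $\varphi'$ is $1$-Lipschitz. Moreover,
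$$|\varphi|\le\tfrac12,\qquad|\varphi'(z)|+|\varphi'(z+1)|=1.$$

Let $\tau,\rho>0$, let $a\ge\tau\rho$, and let $B\in\mathbb R^{D\times2D}$ have $|B|_{\rm op}\le1$. Define
$$E(x)=\big(\varphi(x_j/\rho),\ \varphi(x_j/\rho+1)\big)_{j\in[D]},\qquad
\psi(x)=\tau\rho\,BE(x),\qquad H_i(x)=a\,\varphi(\psi_i(x)/a).$$
The outer $\varphi$ keeps every coordinate of $H$ small.

Let $R(x)$ be $\rho$ times the Jacobian of $E$. Its columns are orthogonal, with squared norms in $[\frac12,1]$. The Jacobian of $H$ is $\operatorname{diag}(\varphi'(\psi/a))\,\tau BR$. We write $B_S$ for the rows of $B$ in $S$, and $R_S$ for the columns of $R$ in $S$.

**Lemma 5.** *We have $|H_i|\le a$ and $|J_SH|_{\rm op}\le\tau$ everywhere. The map $H$ is $(\tau,4\tau/\rho)$-regular, and*
$$\|J_SH(x)-\tau B_SR_S(x)\|\le\tau\cdot\frac{\tau\rho}{a\sqrt\alpha}.\tag{4}$$

*Proof.* The first two bounds are immediate, and they give the first condition of Definition 2.

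Each row of $BR$ has norm at most $1$. Also $|1-\varphi'(z)|\le|z|$ and $|\psi|\le\tau\rho\sqrt D\le\tau\rho\sqrt{L/\alpha}$. These facts give (4).

Let $y=x+\zeta$. Then $|\psi(y)-\psi(x)|\le\tau|\zeta|$ and $|R(y)-R(x)|\le\sqrt2|\zeta|/\rho$. Therefore
$$\|J_SH(y)-J_SH(x)\|\le(\tau^2/a+\sqrt2\,\tau/\rho)\,h\le3\tau h/\rho .$$

For the last condition, put $\Delta=\psi(x)-\psi(y)$. Expanding $E$ at $y$ and at $x$ gives
$$\Delta=-\tau BR(y)\zeta+e=-\tau BR(x)\zeta+e',\qquad\|e\|,\|e'\|\le\tau h^2/\rho .$$
The $i$-th coordinate of the Taylor remainder of $H$ equals $\varphi'(\psi_i(y)/a)\,e_i+\chi_i(\Delta_i)$, where
$$\chi_i(z)=a\varphi\Big(\frac{\psi_i(y)+z}a\Big)-a\varphi\Big(\frac{\psi_i(y)}a\Big)-z\,\varphi'\Big(\frac{\psi_i(y)}a\Big).$$
This function is $2$-Lipschitz and satisfies $|\chi_i(z)|\le z^2/(2a)$. With $X=\tau BR(x)\zeta$, we get $|\chi_i(\Delta_i)|\le X_i^2/(2a)+2|e_i'|$. Independence of the $\zeta_j$ gives $\mathbf EX_i^4\le3\tau^4h^4$. The expected norm of the remainder is thus at most
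$$3\tau h^2/\rho+\sqrt3\,\tau^2h^2/(2a)\le4\tau h^2/\rho.\qquad∎$$

### 6.2 Choosing the matrix

The next lemma finds a single $B$ that improves exponentially many matrices at once.

**Lemma 6.** *Let $\delta\in(0,1]$ and $0<\eta\le\alpha^2\delta$ be rational, and suppose that $\ln D\ge\eta^{-30}$. We are given at most $e^{L/\eta}$ rational triples $(S,M,R)$, with $M\in\mathbb R^{S\times S}$ and $R\in\mathbb R^{2D\times S}$, such that*
$$\tfrac12I\preceq R^{\mathsf T}R\preceq I,\qquad\kappa(M,1/\eta)\le\delta L .$$
*In deterministic time polynomial in $D$ and the size of this input, we can find $B$ with $|B|_{\rm op}\le1$ such that every triple satisfies*
$$\kappa(M+B_SR,\ \eta^2)\le0.995\,\delta L .$$
*The entries of $B$ are rational and have bit length polynomial in $D$.*

*Proof.* Put $\gamma=\eta^2$ and $\Lambda=\delta L/256\ge\eta D$. Let $r=\lfloor\delta L/20\rfloor\ge\delta L/25$, and let $\mu$ be a power of two with $2D\le\mu^2<8D$.

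*Construction.* We build $B=\sum_{k=1}^ru_kw_k^{\mathsf T}$ one term at a time. At step $k$, let $\Pi$ and $\Pi'$ be the orthogonal projections onto the complements of the spans of the earlier $u$'s and the earlier $w$'s. We take
$$u_k=\Pi\omega/\mu,\qquad w_k=\Pi'\omega'/\mu,$$
where $(\omega,\omega')$ comes from a four-wise independent family in $\{\pm1\}^{D+2D}$ of size $D^{O(1)}$ [1].

Each of the two sequences is orthogonal and has norms at most $1$, so $|B|_{\rm op}\le1$. The spans are spans of sign vectors, which bounds the bit length.

For a given triple, let $M_k=M+\sum_{j\le k}(u_j)_S\,w_j^{\mathsf T}R$. At step $k$, define
$$X=\gamma^2(M_{k-1}M_{k-1}^{\mathsf T}+\gamma^2I)^{-1},\qquad Y=\gamma^2(M_{k-1}^{\mathsf T}M_{k-1}+\gamma^2I)^{-1}.$$
Pad $X$ with zeros to size $D\times D$, and put $W=\Pi X\Pi$ and $W'=\Pi'RYR^{\mathsf T}\Pi'$. Both matrices lie between $0$ and $I$. Call the step *bad* for this triple if both traces are at least $\delta L/16$ and
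$$\omega^{\mathsf T}W\omega<\tfrac12\operatorname{tr}W\quad\text{or}\quad\omega'^{\mathsf T}W'\omega'<\tfrac12\operatorname{tr}W'.$$
Over the family, $\omega^{\mathsf T}W\omega$ has mean $\operatorname{tr}W$ and variance at most $2\operatorname{tr}W$, and likewise for $W'$. By Chebyshev's inequality, at most a fraction $1/\Lambda$ of the choices is bad.

Give each triple the weight $\Lambda^b$, where $b$ is its number of bad steps so far. At each step, choose the pair that minimizes the new total weight. The total then at most doubles. At the end, every triple has
$$b\le\frac{L/\eta+r}{\ln\Lambda}\le\frac{r\,\eta^{-3}}{\ln(\eta D)}\le\frac r7 .$$

*A determinant identity.* Let $d_t(M)=\det(MM^{\mathsf T}+t^2I)$. This is also the determinant of $\begin{pmatrix}tI&M\\-M^{\mathsf T}&tI\end{pmatrix}$. The determinant formula for a rank-two update of this block matrix gives
$$\frac{d_t(M+pq^{\mathsf T})}{d_t(M)}=\big(1+q^{\mathsf T}M^{\mathsf T}P_tp\big)^2+t^2\,(p^{\mathsf T}P_tp)(q^{\mathsf T}P_t'q),\tag{5}$$
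where $P_t=(MM^{\mathsf T}+t^2I)^{-1}$ and $P_t'=(M^{\mathsf T}M+t^2I)^{-1}$.

*The potential.* Put $\ell=\ln(1/\gamma^2)=4\ln(1/\eta)$. In terms of the singular values $\lambda_j$ of $M$, define
$$\Phi(M)=\ln\frac{d_1(M)}{d_\gamma(M)}=\sum_j\ln\frac{\lambda_j^2+1}{\lambda_j^2+\gamma^2}.$$
The summand decreases from $\ell$ to $0$ as $\lambda_j$ grows. By (2), a rank-one update therefore changes $\Phi$ by at most $\ell$. The summand is at most $\lambda_j^{-2}$, and it is at least $\ell-\ln2$ when $\lambda_j\le\gamma$. Hence
$$\Phi(M_0)\le\delta L\ell+\eta^2L,\qquad\Phi(M_r)\ge(\ell-\ln2)\,\kappa(M_r,\gamma).$$

We may assume that $\kappa(M_r,\gamma)>\delta L/2$. Then (2) gives $\kappa(M_k,\gamma)\ge0.45\,\delta L$ for every $k$. So $\operatorname{tr}X=\operatorname{tr}Y\ge0.225\,\delta L$ at every step, and
$$\operatorname{tr}W,\ \operatorname{tr}W'\ge0.1125\,\delta L-r\ge\delta L/16 .$$

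Consider a step that is not bad. The vectors $p=(u_k)_S$ and $q=R^{\mathsf T}w_k$ have norm at most $1$, and
$$p^{\mathsf T}Xp,\ q^{\mathsf T}Yq\ge\frac{\delta L}{256D}\ge\eta .$$
By (5), $d_\gamma$ is multiplied by at least $\eta^2/\gamma^2=e^{\ell/2}$, while $d_1$ is multiplied by at most $4$. So $\Phi$ drops by at least $0.4\ell$.

Over all steps, $\Phi$ drops by at least $(\frac67\cdot0.4-\frac17)r\ell\ge0.008\,\delta L\ell$. We conclude that
$$(\ell-\ln2)\,\kappa(M_r,\gamma)\le0.992\,\delta L\ell+\eta^2L .$$
This proves the lemma when $\alpha_0$ is small enough. ∎

### 6.3 Bounding the lists

We now fix the scales. For $t\ge0$, put
$$\eta_t=\alpha^22^{-t},\qquad\delta_t=0.999^t,\qquad s_0=1,\qquad h_0=\eta_0^5,\qquad a_0=\infty,$$
$$s_{t+1}=\eta_t^{17}s_t,\qquad h_{t+1}=\eta_t^{18}h_t,\qquad K_t=\eta_t^3s_t/h_t,$$
$$\tau_t=\eta_t^{14}s_t,\qquad a_{t+1}=\tfrac14\eta_t^3s_th_{t+1},\qquad\rho_t=\eta_t^4a_{t+1}/\tau_t .$$
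Apart from $\delta_t$ and $a_0$, these are all powers of two. Substitution gives
$$K_t+4\tau_t/\rho_t=17K_t\le K_{t+1},\qquad3K_{t+1}a_{t+1}\le\tau_t\eta_t^3=s_{t+1},\tag{6}$$
$$10a_{t+1}/\alpha\le\eta_t^3s_th_t\le a_t,\qquad\sum_{k>t}a_k\le2a_{t+1},\qquad\sum_{k\ge t}\tau_k\le s_t/2 .\tag{7}$$
Since $\ln(1/s_{t+1})=O((t+1)^2\ln(1/\alpha))$, we also have
$$\sum_{t\ge0}\delta_t\ln(4/s_{t+1})=O(\ln(1/\alpha)).\tag{8}$$

Let $T$ be the least $t\ge0$ with $48a_{t+1}^2\lceil\log_24D\rceil\le\alpha^4$. Then $T=O(\log\log4D)$. From $a_{t+1}\le\eta_t^{18}$ and $\alpha^4\ge\eta_t^2$ we get
$$\ln D\ge\eta_t^{-30}\qquad(t<T).\tag{9}$$
In particular, $\delta_tL\ge1$ for all $t\le T$.

Let $F_0=G$ and $F_{t+1}=F_t+H_{t+1}$. Here $H_{t+1}$ is a perturbation from Section 6.1 with parameters $(\tau_t,\rho_t,a_{t+1})$ and a matrix $B$ still to be chosen. By Lemmas 3 and 5, with (6) and (7), $F_t$ is $(2/\alpha,K_t)$-regular for any choice of these matrices. Define
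$$Z_t(S,\sigma)=\{x\in\Omega_S:\|(F_t)_S(x)\|\le\sigma\}.$$
By Lemma 5 and (7), these sets are nested:
$$Z_{t+1}(S,3a_{t+1})\subset Z_t(S,\eta_t^3s_th_{t+1})\subset Z_t(S,3a_t).\tag{10}$$

The algorithm will maintain the following property:
$$\kappa(J_SF_t(x),s_t)\le\delta_tL\quad\text{for all }S\text{ and all }x\in Z_t(S,3a_t).\tag{$\mathrm P_t$}$$
It holds trivially for $t=0$. In the next three lemmas, we fix $t\le T$ and assume $(\mathrm P_0),\dots,(\mathrm P_t)$.

**Lemma 7.** *Let $l\le t$, $h\le h_l$, $\sigma\le3a_l$ and $Z=Z_l(S,\sigma)$. For every $g>0$,*
$$V_g(Z)\le2V_h(Z)\sup_YV_g(Y).$$
*The supremum is over compact sets $Y$ for which there is a matrix $A$ with*
$$\kappa(A,s_k/4)\le2\delta_kL\qquad(0\le k\le l),$$
$$\|x-x'\|\le h,\qquad\|A(x-x')\|\le2\sigma+8\eta_l^3s_lh\qquad(x,x'\in Y).$$

*Proof.* Write $F=F_l$. Given $y$, put $A=J_SF(y)$. Let $Z_y$ consist of the points $x\in Z\cap(y+hQ)$ with
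$$\|A-J_SF(x)\|\le4K_lh,\qquad\|F_S(x)-F_S(y)-A(x-y)\|\le4K_lh^2 .$$
By regularity and Markov's inequality, Lemma 1(c) applies. Since $K_lh\le\eta_l^3s_l$, the set $Z_y$ satisfies the two distance bounds.

Suppose that $x\in Z_y$ and $k\le l$. By (10), $(\mathrm P_k)$ applies at $x$. By (7), $|J_SF(x)-J_SF_k(x)|_{\rm op}\le s_k/2$, so $\kappa(J_SF(x),s_k/2)\le\delta_kL$. Finally, $\|A-J_SF(x)\|\le4\eta_k^3s_k$, and (3) gives
$$\kappa(A,s_k/4)\le(\delta_k+256\eta_k^6)L\le2\delta_kL.\qquad∎$$

When the tolerance is small compared with the scale, refinement costs almost nothing outside the degenerate directions.

**Lemma 8.** *There is a number $U=\alpha^{-O(L)}$ such that, for all $l\le t$ and all $S$,*
$$V_{h_l}(Z_l(S,3a_l))\le U,\qquad V_h(Z_l(S,\eta_l^3s_lh))\le U\quad(h_{l+1}\le h\le h_l).$$

*Proof.* Write $\eta,\delta,s$ for $\eta_l,\delta_l,s_l$. Let $h\le h_l$, $\sigma\le\eta^3sh$ and $\eta h\le g\le h$. Take $Y$ and $A$ as in Lemma 7.

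The right singular vectors of $A$ with singular value at most $s/4$ span a space of dimension at most $2\delta L$. A difference of two points of $Y$ has norm at most $h$. Its component orthogonal to this space has norm at most $10\eta^3sh/(s/4)=40\eta^3h$.

Thus $Y$ is covered by $(3/\eta^3)^{2\delta L}$ balls of radius $41\eta^3h\le49\eta^2g$. By Lemmas 1(b) and 7, and since $\delta L\ge1$,
$$V_g(Z_l(S,\sigma))\le2(3/\eta^3)^{2\delta L}e^{21\eta L}\,V_h(Z_l(S,\sigma))\le\eta^{-7\delta L}\,V_h(Z_l(S,\sigma)).$$

Any $h\in[h_{l+1},h_l]$ is reached from $h_l$ in at most $18$ such steps. Hence
$$V_h(Z_l(S,\eta^3sh))\le\eta^{-126\delta L}\,V_{h_l}(Z_l(S,3a_l)).$$
By (10), the case $h=h_{l+1}$ also bounds $V_{h_{l+1}}(Z_{l+1}(S,3a_{l+1}))$. We start from $V_{h_0}(\Omega_S)\le h_0^{-L}$ and use induction on $l$. This proves the lemma with
$$U=h_0^{-L}\prod_{l\ge0}\eta_l^{-126\delta_lL},$$
which is $\alpha^{-O(L)}$ by (8). ∎

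The lists use a larger tolerance than Lemma 8 allows. This costs a further factor $\alpha^{-O(L)}$, which does not accumulate over the scales.

**Lemma 9.** *For every power of two $g\in[a_{t+1},\alpha/2]$, the list $\mathcal L(F_t,g)$ has $\alpha^{-O(L)}$ elements.*

*Proof.* Fix $S$ and put $\sigma=10g/\alpha$. Let $l\le t$ be the largest index with $\sigma\le a_l$. Then $\sigma\ge a_{l+1}$. By (7),
$$Z_t(S,\sigma)\subset Z:=Z_l(S,3\sigma).$$
Let $h=\min\{h_l,\ 4\sigma/(\eta_l^3s_l)\}$. This lies in $[h_{l+1},h_l]$. We have $V_h(Z)\le U$, by the first bound of Lemma 8 if $h=h_l$ and by the second bound otherwise.

Apply Lemma 7 to $Z$. Differences of points of $Y$ satisfy $\|x-x'\|\le h$ and $\|A(x-x')\|\le38\sigma$. Let $\lambda_j$ be the singular values of $A$. In the basis of right singular vectors, $Y+gQ$ lies in an ellipsoid with semi-axes
$$40\sqrt L\,\big(g+\min\{h,\sigma/\lambda_j\}\big).$$
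A Euclidean ball of radius $\sqrt L$ has volume at most $e^{\pi L}$ in any dimension. Also $h/\sigma\le1/s_{l+1}$. Therefore
$$V_g(Y)\le(440e^\pi/\alpha)^L\prod_j\max\big\{1,\ \min\{1/s_{l+1},\,1/\lambda_j\}\big\}.$$

For each $k\le l$, at most $2\delta_kL$ of the $\lambda_j$ are at most $s_k/4$. Group the singular values by these thresholds. The logarithm of the last product is then at most
$$L\ln4+2L\sum_{k\le l}\delta_k\ln(4/s_{k+1})=O(L\ln(1/\alpha)).$$
So $V_g(Z)=\alpha^{-O(L)}$. Apply Lemma 1(a) and sum over $S$. ∎

### 6.4 Solving the box problem

The algorithm has two parts.

1. For $t=0,\dots,T-1$, compute $\mathcal L(F_t,a_{t+1})$ by successive halving from spacing $\alpha/2$. For each $(S,v)$ in this list, form the triple
$$\big(S,\ J_SF_t(v)/\tau_t,\ R_S(v)\big),$$
where $R$ is defined with $\rho=\rho_t$. Apply Lemma 6 with $(\delta,\eta)=(\delta_t,\eta_t)$, and use the resulting $B$ to define $H_{t+1}$.
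2. Compute $\mathcal L(F_T,a_{T+1})$ in the same way. Return a point of this list that is a solution for $G$.

**Proof of Theorem 2.** We first show that $(\mathrm P_0),\dots,(\mathrm P_t)$ imply $(\mathrm P_{t+1})$ for $t<T$. Write $\eta,\delta,\tau,a$ for $\eta_t,\delta_t,\tau_t,a_{t+1}$.

By Lemma 9, the list has $\alpha^{-O(L)}\le e^{L/\eta}$ elements. By (7), each of its points lies in $Z_t(S,3a_t)$. Since $\tau/\eta\le s_t$, property $(\mathrm P_t)$ gives $\kappa(J_SF_t(v)/\tau,1/\eta)\le\delta L$. Together with (9), this verifies the hypotheses of Lemma 6. Thus, for every $(S,v)$ in the list,
$$\kappa\big(J_SF_t(v)+\tau B_SR_S(v),\ \tau\eta^2\big)\le0.995\,\delta L.\tag{11}$$

Let $x\in Z_{t+1}(S,3a)$, so that $\|(F_t)_S(x)\|\le4a$. By regularity and Markov's inequality, some $a$-rounding $v$ of $x$ satisfies
$$\|(F_t)_S(v)-(F_t)_S(x)\|\le6a/\alpha,\qquad\|J_SF_{t+1}(v)-J_SF_{t+1}(x)\|\le3K_{t+1}a\le\tau\eta^3 .$$
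The first bound puts $(S,v)$ in the list. By (4), $J_SF_{t+1}(v)$ is within $\tau\eta^4/\sqrt\alpha\le\tau\eta^3$ of the matrix in (11). Now (3) gives
$$\kappa(J_SF_{t+1}(x),\tau\eta^2/2)\le(0.995\,\delta+16\eta^2)L\le\delta_{t+1}L .$$
Since $s_{t+1}\le\tau\eta^2/2$, this proves $(\mathrm P_{t+1})$.

*Running time.* By Lemma 9, every list that the algorithm computes has size $\alpha^{-O(L)}$. The number of lists and the bit lengths of the parameters are polynomial in $T$ and $\log(1/\alpha)$. Also $D\le L/\alpha$. The claimed bounds follow from Lemmas 4 and 6. All arithmetic is exact, because $\varphi$ is piecewise quadratic and norms can be compared through their squares.

*Correctness.* By Brouwer's theorem, the map $x\mapsto\operatorname{proj}_\Omega(x+F_T(x))$ has a fixed point $x^*$. Each coordinate of $F_T-G$ is at most $2a_1\le\alpha/2$ in absolute value, so $x^*$ is a solution for $G$.

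By the sparsity assumption, $S=\{i:x_i^*>\alpha\}$ has at most $L$ elements, and no coordinate of $x^*$ equals $1-\alpha$. Hence
$$(F_T)_S(x^*)=0,\qquad|G_i(x^*)|\le\alpha/2\ \ (i\in S),\qquad G_i(x^*)\le\alpha/2\ \ (i\notin S).$$
Let $v$ be the $a_{T+1}$-rounding of $x^*$. By regularity and Markov's inequality, $(S,v)$ is in the final list with probability at least $4/5$. By Lemma 2 and the choice of $T$, $v$ is a solution with probability at least $1/2$. The final list therefore contains a solution. ∎

### 6.5 An algorithm for games

We may assume that $\varepsilon$ is a power of two. Put
$$c=\lceil\log_2m\rceil,\qquad\beta=c/\varepsilon,\qquad k=4\beta^2,\qquad L_0=1280\,n\big\lceil\log_2\big(4m^k(2\beta+1)\big)\big\rceil .$$
Then $L_0=O(n\varepsilon^{-2}\log^3m)$. Given bonuses $\xi_{ib}$, call a pair $(i,b)$ *nearly best at $p$* if
$$u_{ib}(p)+\xi_{ib}\ge\max_{b'}\big(u_{ib'}(p)+\xi_{ib'}\big)-1/\beta .$$
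The next lemma is needed only when $m$ is large.

**Lemma 10.** *In deterministic time $e^{O(L_0)}$, we can find bonuses $\xi_{ib}\in[0,\varepsilon]$ such that at most $L_0$ pairs are nearly best at any profile $p$.*

*Proof.* For an integer $z$, let $w(z)=1+4^{z-1}$ if $z\le0$, and $w(z)=1/2$ if $z\ge1$. Let $j\ge0$ be a random integer with probabilities $2^{-j-1}$. For $z_0\le0$,
$$\mathbf Ew(z_0+j)-1=2^{z_0-1}\Big(\frac14\sum_{z=z_0}^02^z-\frac12\Big)\le0 .$$
So $\mathbf Ew(z_0+j)\le1$ for every integer $z_0$. Conditioned on $j<c$, the expectation is at most $(1-1/m)^{-1}$.

Let $q$ range over the $m^{nk}$ ways of choosing $k$ actions for each player, each viewed as a profile of empirical distributions. Let $\ell$ range over $[2\beta+1]^n$. Define
$$\Psi=\sum_{q,\ell}\ \prod_{i,b}w\big(\lceil\beta u_{ib}(q)\rceil+j_{ib}-\ell_i\big).$$
If the $j_{ib}$ are independent copies of $j$ conditioned on $j<c$, then $\mathbf E\Psi\le(4m^k(2\beta+1))^n$. The conditional expectation of each summand is a product and can be computed exactly. We can therefore fix the $j_{ib}$ one at a time so that $\ln\Psi\le L_0/1280$. Set $\xi_{ib}=j_{ib}/\beta$.

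Now take any profile $p$. Put
$$\ell_i=\big\lceil\max_b(\beta u_{ib}(p)+j_{ib})\big\rceil+1,\qquad r_{ib}=\beta u_{ib}(p)+j_{ib}-\ell_i .$$
Then $r_{ib}\le-1$ for all pairs, and $r_{ib}\ge-3$ for the nearly best pairs.

Draw $q$ by sampling $k$ actions from each $p_i$. By (1), each tail of $X=\beta(u_{ib}(q)-u_{ib}(p))$ at distance $z$ is at most $e^{-8z^2}$. For $r=r_{ib}$,
$$\mathbf E\ln w(\lceil r+X\rceil)\ge\Pr(|X|\le1)\ln(1+4^{r-2})-\Pr(X>-r)\ge0.055\cdot4^r-e^{-8r^2}\ge4^r/20 .$$
This is positive for every pair, and at least $1/1280$ for a nearly best pair. The sum over all pairs is the expected logarithm of a summand of $\Psi$, so it is at most $L_0/1280$. ∎

We can now prove the main result.

**Theorem 3.** *A deterministic algorithm finds an $\varepsilon$-Nash equilibrium of any game with $n$ players and $m$ actions in time*
$$(m/\varepsilon)^{O(n\min\{m,\ \varepsilon^{-2}\log^3m\})}.$$
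*This is $N^{O(\log(1/\varepsilon))}$ for fixed $m$, and $N^{O(\log^3m)}$ for fixed $\varepsilon$.*

*Proof.* If $L_0<nm$, take the bonuses of Lemma 10. Otherwise take $\xi=0$. Put $D=n(m+1)$ and $L=n+\min\{nm,L_0\}$. Let $\alpha$ be the largest power of two that is at most $\min\{\alpha_0,\varepsilon/(8m)\}$. Then $\alpha D\le L\le D$.

Player $i$ has variables $x_{i0},x_{i1},\dots,x_{im}$, where $x_{i0}$ serves as a payoff threshold. The strategy $p_i(x)$ is defined as follows. Each action $b$ is nominated independently with probability $x_{ib}$. The player uses the first nominated action, or action $1$ if there is none. Let $\nu_i(x)=\prod_{b=1}^m(1-x_{ib})$ be the probability that there is none. Define
$$G_{ib}(x)=\frac{u_{ib}(p(x))+\xi_{ib}+1}4-x_{i0}\quad(b\in[m]),\qquad G_{i0}(x)=\varepsilon-\nu_i(x).$$
These functions are multilinear, take values in $[-1,1]$, and can be evaluated in polynomial time. The fraction lies in $[\frac14,\frac34]$.

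Let $x$ be a solution. We first show that $x_{i0}$ is not at an endpoint.

- If $x_{i0}=1-\alpha$, then every $G_{ib}<-\alpha$, so every $x_{ib}=\alpha$. This gives $G_{i0}\le\varepsilon-1+m\alpha<-\alpha$, a contradiction.
- If $x_{i0}=\alpha$, then every $G_{ib}>\alpha$, so every $x_{ib}=1-\alpha$. This gives $G_{i0}\ge\varepsilon-\alpha>\alpha$, again a contradiction.

Hence $|\nu_i(x)-\varepsilon|\le\alpha$. In particular $\nu_i(x)>\alpha$, so no $x_{ib}$ equals $1-\alpha$. It follows that $G_{ib}\le\alpha$ for all $b$.

Call an action $b$ *active* if $x_{ib}>\alpha$. An active action has $G_{ib}\ge-\alpha$. Its payoff plus bonus is therefore within $8\alpha\le1/\beta$ of the maximum, so it is nearly best at $p(x)$. Thus at most $L$ coordinates of $x$ exceed $\alpha$, and the assumptions of Section 2.3 hold.

Theorem 2 finds a solution $x$ in time $\alpha^{-O(L)}$, a bound that also absorbs the cost of evaluating $G$. An active action is within $\varepsilon+8\alpha$ of a best response. Player $i$ uses an inactive action with probability at most $\nu_i(x)+m\alpha\le\varepsilon+(m+1)\alpha$. The regret of each player is therefore at most $2\varepsilon+(m+9)\alpha\le4\varepsilon$. Running the algorithm with $\varepsilon/4$ completes the proof. ∎

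**Remark.** We have not optimized the absolute constant in the exponent, and it is very large. For fixed $\varepsilon$ and $\log n=o(\log^3m)$, the bound of [3] is still the smaller one.

Theorem 3 can be combined with the usual backward induction [12].

**Corollary 1.** *Fix $m$, $\varepsilon$ and a horizon $\Gamma$. Consider an $n$-player Markov game with finite state set $\mathcal X$, known rational rewards in $[0,1]$, and a simulator for its transitions. With probability at least $1-\theta$, Markov policies forming an $\varepsilon$-Nash equilibrium can be learned with time and samples polynomial in $|\mathcal X|$, $N$ and $\log(1/\theta)$. The output is a deterministic function of the samples.*

*Proof.* Work backwards from the last step. For each state and joint action, estimate each player's expected continuation value from fresh samples. Solve the resulting stage game, whose payoffs lie in $[0,\Gamma]$, to accuracy $\varepsilon/(2\Gamma)$. Use its payoffs under the computed profile as the values of that state.

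By Hoeffding's inequality, $O(\Gamma^4\varepsilon^{-2}\log(\Gamma|\mathcal X|N/\theta))$ samples per estimate make all estimates accurate to $\varepsilon/(4\Gamma)$ with probability at least $1-\theta$. Suppose that this holds and that $j$ steps remain. By induction on $j$, a player's true value is at least the computed value minus $j\varepsilon/(4\Gamma)$. Likewise, the best-response value is at most the computed value plus $3j\varepsilon/(4\Gamma)$. Taking $j=\Gamma$ proves the claim. ∎

## 7 Conclusions

We have shown that, for every fixed number of actions, approximate Nash equilibria of normal-form games can be found in deterministic polynomial time, however many players there are. The algorithm refines a grid and perturbs the equilibrium equations as it goes. The perturbations reduce the number of degenerate directions fast enough to keep every list singly exponential in the number of players.

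Two questions remain. The first is whether the exponent $O(\log^3m)$ can be lowered to the two-player value $O(\log m)$ by a deterministic algorithm. The second concerns well-supported equilibria, in which every action that is played must be nearly optimal. Our estimates use the margin $\alpha$, which gives every action a positive probability, so they do not cover that notion.
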